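# Sharp Nuisance Conditions for Transporting Principal Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark, Rott, Hodges and Huling (2024) showed that the treatment effect among compliers in a target population can be estimated efficiently when certain products of nuisance estimation errors are $o_p(n^{-1/2})$. We construct an estimator that is efficient under these rate conditions and under substantially weaker ones. It combines arbitrary initial nuisance estimates with an arbitrary series basis, and it requires no condition on the covariate density or the Gram matrix. We determine the minimax rate, up to logarithmic factors, as a function of the accuracy of the initial estimates and the $L^q$ approximation rates of the nuisance functions. The estimator attains this rate without knowing either, and the lower bound holds for every basis. If the hardest pair of nuisance functions has approximation exponents $s\le s'$, the product conditions amount to $ss'>1/4$, whereas the sharp threshold is $s'+\min(1,q/2-1)\,s>1/2$.

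**Keywords:** minimax rate, multiple robustness, principal stratification, series estimation, transportability

## 1 Introduction

A health system considering a new intervention often needs to know its effect on those of its own patients who would take it up. A trial run elsewhere does not answer this question directly, since both patient characteristics and adherence may differ. Clark et al. (2024) formalized the question through principal stratification (Frangakis and Rubin, 2002). Extending Jiang et al. (2022), they identified the effect among compliers in a target population and derived its efficient influence function (EIF).

Their main result, Theorem 6, concerns the estimator built from this EIF. It uses four groups of nuisance functions: the participation probability, the treatment probability, the principal scores and the outcome regressions. Its remainder is a sum of products of their $L^2$ estimation errors. Suppose $k$ basis functions approximate a nuisance function to within $k^{-s}$, so that its usual estimation rate is $n^{-s/(2s+1)}$. A product of two such rates is $o(n^{-1/2})$ exactly when $ss'>1/4$. A single rough function is therefore expensive: $s=0.1$ must be offset by $s'>2.5$.

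This paper determines how much of that requirement is necessary. We give an estimator whose remainder is a sum of products of local *approximation* errors. Apart from negligible terms, this remainder is never of larger order than that of Clark et al. We then prove a matching lower bound. The answer depends on the $L^q$ norm in which the approximation holds. In the example above, the threshold for $s'$ falls from $2.5$ to $0.5$ when $q=2$, to $0.45$ when $q=3$, and to $0.4$ when $q\ge4$.

The closest results concern doubly robust functionals, which have two nuisance functions. Over Hölder classes, where $q=\infty$, higher-order influence functions give efficiency when $s+s'>1/2$, and this threshold is sharp (Robins et al., 2008, 2009). Liu et al. (2017) removed all smoothness assumptions on the covariate density. Their analysis still uses a density bounded above and below, a well-conditioned Gram matrix and a uniform bound on the basis. We need none of these conditions. We also treat four nuisance groups and every $q\ge2$, and we find that the threshold changes below $q=4$.

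A second line of work treats nuisance estimates as black boxes. For average treatment effects and related functionals, the product rate cannot be improved when only error rates are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Improvements are possible with additional smoothness or calibration conditions (Bonvini et al., 2024; van der Laan et al., 2024), or with access to the learner's hypothesis class (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026). These papers address partially linear models and linear functionals of a regression. For principal effects, Zhang et al. (2026) study conditional effects under principal ignorability. We know of no earlier minimax theory for the transported principal effect.

Several of our tools are borrowed. Newey and Robins (2018) proposed fitting undersmoothed nuisance estimates on separate subsamples and replacing powers by products of independent fits; see also McClean et al. (2024). The reweighting that controls leverage is due to Cohen et al. (2015). Our lower bound combines the correlated sign perturbations of Robins et al. (2009) with moment matching, as used by Wu and Yang (2016), Zeng et al. (2024) and Aronow and Lopatto (2026). The main new device is a decomposition of the sample into layers of low leverage. Each layer has its own series dimension, and all nuisance functions share the same layers.

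Sections 2 and 3 give the estimand and the assumptions. Section 4 constructs the estimator and states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Defining the Target Estimand

We observe $n$ independent copies of $(X,R,RA,RC,RY)$ with law $P$. The covariate $X$ takes values in an arbitrary measurable space. Trial participants have $R=1$ and members of the target population have $R=0$. In the trial, $A\in\{0,1\}$ is the assigned treatment, $C\in\{0,1\}$ is the treatment received and $Y$ is the outcome.

Let $C(a)$ and $Y(a)$ denote potential values under assignment $a$. The effect among compliers in the target population, written $\tau^0_{10}$ by Clark et al., is
$$
\tau=E[Y(1)-Y(0)\mid C(1)=1,\ C(0)=0,\ R=0].
$$

## 3 Identification and Model Assumptions

### 3.1 Identification of the Transported Effect

Let $I_a=R\,1(A=a)$. Each nuisance function is a regression $g(X)=E[W\mid S=1,X]$, and the seven regressions fall into four groups.

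| Group $f$ | Regression $g$ | Selection indicator $S$ | Response $W$ |
|---|---|---|---|
| $\rho$ | $\rho$ | $1$ | $R$ |
| $\pi$ | $\pi_a,\ a=0,1$ | $R$ | $1(A=a)$ |
| $p$ | $c_a,\ a=0,1$ | $I_a$ | $1(C=a)$ |
| $\mu$ | $\mu_a,\ a=0,1$ | $I_a1(C=a)$ | $Y$ |

In the notation of Clark et al., $c_1=p_1$, $c_0=1-p_0$ and $\mu_a=\mu_{aa}$. Put $e=c_0+c_1-1$ and $\Delta=\mu_1-\mu_0$. Under consistency, treatment ignorability, monotonicity, principal ignorability, two exchangeability assumptions and positivity, their Theorem 1 gives
$$
\tau=\Gamma/D,\qquad \Gamma=E[(1-\rho)e\Delta],\qquad D=E[(1-\rho)e]. \tag{1}
$$
From now on $\tau$ denotes the functional (1).

### 3.2 Assumptions on the Nuisance Functions

**Assumption 1 (Positivity and Moments).** For a known $\delta\in(0,1/8]$, we have $D\ge\delta$ and, almost surely,
$$
\min(\rho,\pi_0,\pi_1,c_0,c_1)\ge\delta,\qquad E[Y^2\mid X,A,C,R=1]\le\delta^{-2}.
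$$

Clark et al. place the corresponding positivity bounds on the estimated functions. Assumption 1 allows $p_0=0$, the one-sided noncompliance of their hotspotting application.

The analyst supplies two inputs.

- **Initial estimates.** There is an estimate $\tilde g$ of each regression, independent of the sample, as in Theorem 6 of Clark et al. The choice $\tilde g=0$ is allowed.
- **A basis.** This is any sequence $z_1=1,z_2,\dots$ of linearly independent, bounded, measurable functions of $X$. We write $V_k=\operatorname{span}(z_1,\dots,z_k)$.

Let $\|\cdot\|_q$ be the $L^q(P_X)$ norm. The next assumption is used only in Section 4.4.

**Assumption 2 (Nuisance Accuracy).** There are constants $L\ge1/\delta$, $r_f\ge0$, $s_f\ge0$ and $q_f\in[2,\infty]$ such that every regression $g$ in group $f$ satisfies
$$
\|\tilde g-g\|_2\le Ln^{-r_f},\qquad \inf_{v\in V_k}\|g-v\|_{q_f}\le Lk^{-s_f}\quad\text{for all }k\ge1.
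$$

The second condition is vacuous when $s_f=0$. The first is vacuous when $r_f=0$ and $\tilde g=0$. Nothing is assumed about the approximation of reciprocals or products of the regressions.

## 4 Estimation and Efficiency Theory

### 4.1 Efficient Influence Function

After collecting terms, the EIF in Theorem 4 of Clark et al. is $\varphi=(\phi-\tau\lambda)/D$, where
$$
\begin{aligned}
\lambda&=(1-R)e+\sum_{a=0}^1 I_a(\rho^{-1}-1)\pi_a^{-1}\{1(C=a)-c_a\},\\
\phi&=\lambda\Delta+\sum_{a=0}^1(2a-1)I_a1(C=a)(\rho^{-1}-1)\pi_a^{-1}c_a^{-1}e\,(Y-\mu_a).
\end{aligned}\tag{2}
$$
Let $\mathbb P_n$ denote the sample average. We call an estimator *efficient* if it equals $\tau+\mathbb P_n\varphi+o_p(n^{-1/2})$.

Let $\mathcal E$ be the set of the five pairs of distinct groups other than $\{\rho,\pi\}$. Write $\|\tilde f-f\|_2$ for the largest initial error in group $f$. The remainder in Theorem 6 of Clark et al. has the order of
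$$
\mathcal R_n=\sum_{\{f,f'\}\in\mathcal E}\|\tilde f-f\|_2\,\|\tilde f'-f'\|_2 .
$$

Our construction uses the fact that (2) is affine in each of the nine quantities
$$
\rho^{-1},\ \pi_0^{-1},\ \pi_1^{-1},\ c_0^{-1},\ c_1^{-1},\ c_0,\ c_1,\ \mu_0,\ \mu_1. \tag{3}
$$
If these are estimated independently, only their biases enter the mean of the remainder.

### 4.2 Layered Estimation

Set $\ell=\lceil\log_2n\rceil$, $\eta=\ell^{-5}$, $N=\eta n$ and $J=\lceil\delta^{-1}\log n\rceil$. Let $k_t=\lfloor N2^{-t}\rfloor$, and let $T$ be the first $t\ge0$ with $k_t=0$. For $t<T$, let $\mathcal V_t$ be the span of $V_{k_t}$ and the seven initial estimates. Put $\mathcal V_T=\{0\}$.

**Step 1: form the layers.** For $t=0,\dots,T-1$ in turn, choose $(w_{it})_{i\le n}$ to maximize $\sum_iw_{it}$ subject to $0\le w_{it}\le1-\sum_{t'<t}w_{it'}$ and
$$
w_{it}\,v(X_i)^2\le\eta\sum_{j=1}^nw_{jt}\,v(X_j)^2\qquad\text{for all }i\text{ and all }v\in\mathcal V_t. \tag{4}
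$$
This is a semidefinite program, and Lemma 1 shows that its solution is unique. Put $w_{iT}=1-\sum_{t<T}w_{it}$.

For each $i$, set to zero the weights smaller than $1/(2T+2)$ and rescale the others to sum to one. Call the resulting weights $u_{it}$. At most half of the weight is removed, so
$$
\sum_tw_{it}=\sum_tu_{it}=1,\qquad u_{it}\le2w_{it},\qquad u_{it}>0\ \Rightarrow\ w_{it}\ge\frac1{2T+2}. \tag{5}
$$

**Step 2: split the sample.** Independently of the data, give each unit three independent labels:

- a *half*, uniform on $\{1,2\}$;
- a *task*, uniform on the nine quantities in (3);
- a *replicate* $l\ge1$, drawn with probability $1/\{l(l+1)\}$.

Each task involves one regression $g$, with its own $S$ and $W$. For a given half, task and replicate $l\le J$, the *training set* $\mathcal I$ consists of the units with these labels and $S_i=1$.

**Step 3: fit the regressions.** For each training set and each layer, compute
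$$
\check g^{(l)}_t\in\arg\min_{v\in\mathcal V_t}\sum_{i\in\mathcal I}w_{it}\{W_i-v(X_i)\}^2,
$$
breaking ties by the smallest coefficient norm. When $W$ is binary, let $\bar g_t^{(l)}$ be this fit clipped to $[\delta/2,\,2-\delta/2]$.

Estimate $\mu_a$ by its fit $\check g_t^{(1)}$ and $c_a$ by its clipped fit $\bar g_t^{(1)}$. For each of the five reciprocal tasks, use
$$
\widehat{g^{-1}_t}=\sum_{j=0}^J\prod_{l=1}^j\bigl(1-\bar g_t^{(l)}\bigr). \tag{6}
$$

**Step 4: average.** Evaluate (2) at unit $i$, using the nine layer-$t$ estimates from the opposite half, with $\hat e=\hat c_0+\hat c_1-1$ and $\hat\Delta=\hat\mu_1-\hat\mu_0$. Call the results $\hat\lambda_{it}$ and $\hat\phi_{it}$. With $\hat\lambda_i=\sum_tu_{it}\hat\lambda_{it}$ and $\hat\phi_i=\sum_tu_{it}\hat\phi_{it}$, define
$$
\hat D=\max(\mathbb P_n\hat\lambda,\ \delta/2),\qquad
\hat\tau=\frac{\mathbb P_n\hat\phi}{\hat D},\qquad
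\hat\sigma^2=\frac{\mathbb P_n(\hat\phi-\hat\tau\hat\lambda)^2}{\hat D^2}.
$$
None of the constants in Assumption 2 enters this construction.

### 4.3 Asymptotic Results

The approximation error of group $f$ on layer $t$ is $d_{f,t}$, where
$$
d_{f,t}^2=\max_{g\in f}\ \min_{v\in\mathcal V_t}\ \frac1n\sum_iw_{it}\{g(X_i)-v(X_i)\}^2 .
$$
Put
$$
B_n=\sum_{\{f,f'\}\in\mathcal E}\ \sum_{t=0}^Td_{f,t}\,d_{f',t},\qquad
\epsilon_n^2=\ell^{-4}+\sum_f\sum_{t=0}^Td_{f,t}^2 .
$$
Taking $v=0$ shows that $\epsilon_n$ is bounded.

**Theorem 1 (Asymptotic Properties of the Layered Estimator).** *Under Assumption 1,*
$$
\hat\tau-\tau=\mathbb P_n\varphi+O_p\bigl(B_n+\epsilon_n/\sqrt n\bigr),\qquad B_n=O_p(\mathcal R_n+\ell^5/n), \tag{7}
$$
*uniformly over laws, bases and initial estimates. If $P$ is fixed, $\epsilon_n=o_p(1)$ and $B_n=o_p(n^{-1/2})$, then $\hat\tau$ is efficient and $\hat\sigma^2\to E\varphi^2$ in probability.*

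The first consequence requires no approximation rates.

**Corollary 1 (Triply Robust Efficiency).** *Fix $P$ satisfying Assumption 1. Suppose that each regression $g$ either lies in the $L^2(P_X)$ closure of $\bigcup_kV_k$ or satisfies $\|\tilde g-g\|_2=o_p(1)$. Then $\hat\tau$ is efficient and $\hat\sigma^2$ is consistent under either of the following conditions:*

1. *$\mathcal R_n=o_p(n^{-1/2})$;*
2. *the initial errors are $O_p(n^{-1/2})$ for all groups in one of the sets $\{\pi,\rho,p\}$, $\{\pi,\rho,\mu\}$ and $\{p,\mu\}$.*

Condition 1 is the rate condition of Theorem 6 of Clark et al. The three sets in condition 2 are those for which their Theorem 5 gives consistency. With a complete basis and $E\varphi^2>0$, correct parametric models for any one set now give efficiency and valid Wald intervals, however poor the other initial estimates are. This includes misspecified treatment and participation models, the case in which their simulations show undercoverage.

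### 4.4 Minimax Rates

Let $\mathcal M_n$ consist of all laws with $e\ge0$, paired with fixed initial estimates, that satisfy Assumptions 1 and 2. Define
$$
h_f(x)=\max\Bigl\{0,\ \ r_f-\frac x2,\ \ s_f(1-x)-\frac x{q_f}\Bigr\},
$$
$$
\gamma=\min_{\{f,f'\}\in\mathcal E}\ \min_{0\le x\le1}\{x+h_f(x)+h_{f'}(x)\}. \tag{8}
$$

To interpret (8), consider a covariate region of probability $n^{-x}$. It contains about $n^{1-x}$ observations and can support about that many basis functions. Assumption 2 allows group $f$ to fluctuate by $n^{-h_f(x)}$ on this region at that resolution. Correlated fluctuations in two groups move $\tau$ by about $n^{-x-h_f(x)-h_{f'}(x)}$, and $\gamma$ records the worst case.

**Theorem 2 (Attainable Rate).** *The following hold uniformly over $\mathcal M_n$.*

1. *If $\gamma\le1/2$, then $\hat\tau-\tau=O_p(n^{-\gamma}\log^4n)$.*
2. *If $\gamma>1/2$, then $\hat\tau-\tau=O_p(n^{-1/2})$. If also $r_f+s_f>0$ for every group, then $\hat\tau$ is efficient.*

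**Theorem 3 (Minimax Lower Bound).** *Fix any basis. Let $\varrho_n=n^{-\gamma}/\log^2n$ if $\gamma<1/2$, and $\varrho_n=n^{-1/2}$ otherwise. There is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\tau^*}\ \sup_{\mathcal M_n}P\bigl(|\tau^*-\tau|\ge c\varrho_n\bigr)>0,
$$
*where the infimum is over all estimators based on the sample and the initial estimates.*

The minimax rate is therefore $n^{-\min(\gamma,1/2)}$ up to logarithmic factors.

We always have $\gamma\ge\min_{\mathcal E}(r_f+r_{f'})$, with equality when every $s_f$ is zero. Thus the product conditions of Clark et al. correspond to the case in which nothing is known about approximation, and in that case their exponent is optimal.

The two kinds of information can also be combined. If $f$ has an initial estimate with exponent $r$, and $f'$ has a uniform approximation exponent $s\le1/2$, this pair needs only $r+s>1/2$. The product condition would need $r+s/(2s+1)>1/2$.

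With no initial estimates, (8) has a closed form.

**Corollary 2 (Efficiency Threshold).** *Suppose that $r_f=0$, $s_f>0$ and $q_f=q$ for all groups. Let $s\le s'$ be the two smallest of $s_\mu$, $s_p$ and $\min(s_\pi,s_\rho)$. Then $\gamma=\min(s+s',1)$ if $q=\infty$, and otherwise*
$$
\gamma=\min\Bigl\{s+s',\ \ \frac{s'+(q-1)s}{1+qs},\ \ \frac{qs'}{1+qs'}\Bigr\}.
$$
*The estimator $\hat\tau$ is efficient uniformly over $\mathcal M_n$ if*
$$
s'+\min(1,\ q/2-1)\,s>1/2. \tag{9}
$$
*If the left side of (9) is less than $1/2$, no estimator is uniformly $\sqrt n$-consistent.*

For equal exponents, (9) reads $s>\max(1/4,1/q)$, compared with $s>1/2$ under the product conditions.

The dependence on $q$ also shows that $B_n$ cannot in general be replaced by a product of global $L^2$ approximation errors at dimension nearly $n$. Such a product appears in the series theory for partially linear models (Donald and Newey, 1994). For $q=2$ and $s=s'=0.3$ it would be about $n^{-0.6}$, whereas the minimax exponent here is $3/8$.

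## 5 Discussion

Efficient estimation of a transported complier effect is possible well beyond the range covered by products of estimation errors. Theorem 2 applies to any family with known linear approximation rates. With suitable spline or wavelet bases on $[0,1]^d$, Hölder functions of order $\alpha$ have $s=\alpha/d$ and $q=\infty$ under any covariate law, and additive Hölder functions have $s=\alpha$. Sobolev functions in $W^{\alpha,q}$ have $s=\alpha/d$ when the covariate density is bounded above. If the randomization probability is known, taking $\tilde\pi_a=\pi_a$ and $r_\pi=1$ removes the pairs involving $\pi$ from the threshold.

The results have three limits. First, Theorem 3 concerns the full model, in which the covariate law is unrestricted. Submodels with a regular covariate density may admit faster rates. Second, the logarithmic factors in the two bounds do not match, and we do not decide whether efficiency is possible at $\gamma=1/2$. Third, the tuning in Section 4.2 was chosen for the asymptotic proofs and is very conservative, so we make no claim about performance at realistic sample sizes.

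# Supplementary Material

## S.1 Organization and Preliminaries

Section S.2 analyzes the layers and Section S.3 the nuisance estimates. Section S.4 proves the upper bounds. Section S.5 proves the lower bound and Corollary 2.

Throughout, $n$ is large, so that $N>1$ and $1\le T\le\ell$. The symbol $\lesssim$ hides constants that depend only on $\delta$ and, where it is in force, on the constants of Assumption 2. Besides Hoeffding's inequality, we use three standard results.

- **Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). If $Q$ is a square-integrable function of independent $Z_1,\dots,Z_m$, then $\operatorname{Var}Q\le\sum_jE\operatorname{Var}(Q\mid Z_{j'},\,j'\ne j)$.
- **Convex Poincaré inequality** (ibid., Theorem 3.17, applied after smoothing). If $F:\mathbb R^m\to\mathbb R$ is convex and $b$-Lipschitz, and $W$ has independent coordinates in $[0,1]$, then $\operatorname{Var}F(W)\le b^2$.
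- **Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $G$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\eta$. If $EG\succeq2\kappa I$, then $P\{\lambda_{\min}(G)<\kappa\}\le d\exp\{-\kappa/(4\eta)\}$.

## S.2 Properties of the Layers

The first lemma is a form of Theorem 2 of Cohen et al. (2015). We prove the version we need.

**Lemma 1 (Leverage Reweighting).** *Let $\dim\mathcal V\le k$ and $\bar w\in[0,1]^n$. Among the vectors $0\le w\le\bar w$ that satisfy (4) for $\mathcal V$, there is a coordinatewise largest one. It has $w_i<\bar w_i$ for at most $k/\eta$ indices.*

*Proof.* The feasible set is compact, contains $0$ and is closed under coordinatewise maxima. Hence a maximizer of $\sum_iw_i$ is its largest element. It remains to find one feasible vector with the stated count. We may discard indices with $\bar w_i=0$.

Let $\mathbf v_i\in\mathbb R^k$ list the values at $X_i$ of $k$ functions spanning $\mathcal V$. For $\varepsilon>0$, put $G(w)=\varepsilon I+\sum_iw_i\mathbf v_i\mathbf v_i^\top$. The function
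$$
\eta\sum_i\log w_i-\log\det G(w)
$$
tends to $-\infty$ when any $w_i\to0$, so it attains its maximum on $\prod_i(0,\bar w_i]$. At a maximizer,
$$
w_i\mathbf v_i^\top G(w)^{-1}\mathbf v_i\le\eta,\qquad\text{with equality if }w_i<\bar w_i .
$$
The left sides sum to at most $k$, so $w_i<\bar w_i$ for at most $k/\eta$ indices. The inequality also gives $w_i\mathbf v_i\mathbf v_i^\top\preceq\eta G(w)$. Both conclusions pass to a subsequential limit as $\varepsilon\to0$, and the second becomes (4). ∎

Since $\dim\mathcal V_t\le k_t+7\le8k_t$ for $t<T$, at most $8n2^{-t}$ units have weight left after layer $t$. Together with $2^{-T}<1/N$, this gives
$$
m_t:=\frac1n\sum_iw_{it}\le16\cdot2^{-t}\quad(0\le t\le T),\qquad m_T\le16/N. \tag{S1}
$$
Taking $v=0$ gives $d_{f,t}^2\le\delta^{-2}m_t$.

Now fix one half, called the *evaluation half*. Let $\mathcal G$ be the $\sigma$-field generated by:

- the initial estimates, all covariates and all labels;
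- for each unit in the other half, the selection indicator $S_i$ of its own task.

Given $\mathcal G$, the units are independent. A response $W_i$ in a training set has mean $g(X_i)$ and variance at most $\delta^{-2}$. An evaluation unit has law $P(\cdot\mid X_i)$.

**Lemma 2 (Norms on Training Sets).** *Let $\kappa_l=\delta^3/\{36l(l+1)\}$. There is an event $\Omega\in\mathcal G$, whose probability tends to one uniformly, on which*
$$
\sum_{i\in\mathcal I}w_{it}v(X_i)^2\ge\kappa_l\sum_{i=1}^nw_{it}v(X_i)^2
$$
*for every $t$, every $v\in\mathcal V_t$ and every training set $\mathcal I$ in the other half, where $l\le J$ is its replicate.*

*Proof.* Condition on the covariates and the initial estimates. Modulo functions of norm zero, choose a basis of $\mathcal V_t$ that is orthonormal for $\sum_iw_{it}v(X_i)v'(X_i)$. It has at most $n$ elements. Let $\mathbf v_i$ list their values at $X_i$. By (4), $w_{it}|\mathbf v_i|^2\le\eta$.

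The events $\{i\in\mathcal I\}$ are independent. Each has probability at least $2\kappa_l$, because $P(S=1\mid X)\ge\delta^3$. Apply the matrix Chernoff bound to $\sum_{i\in\mathcal I}w_{it}\mathbf v_i\mathbf v_i^\top$ and take a union bound. The failure probability is at most $9JTn\exp\{-\kappa_J/(4\eta)\}$, which tends to zero because $\kappa_J/\eta\gtrsim\ell^3$. ∎

## S.3 Properties of the Nuisance Estimates

In this section and in Lemma 5 we work on $\Omega$, and all moments are conditional on $\mathcal G$. For arrays indexed by $(i,t)$, define
$$
\langle\psi,Z\rangle=\frac1n\sum_{i,t}u_{it}\psi_{it}Z_{it},\qquad
\|Z\|_{[t]}^2=\frac1n\sum_iu_{it}Z_{it}^2,\qquad
\|Z\|^2=\sum_t\|Z\|_{[t]}^2 .
$$
The constant array $1$ has norm one. Entries with $u_{it}=0$ play no role.

Call a random array $Z$ *controlled for group $f$ with constant $H$* if, for every $t$ and every fixed array $\psi$,
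$$
\|EZ\|_{[t]}\le H(d_{f,t}+n^{-1}),\qquad
E\|Z\|^2\le H^2\epsilon_n^2,\qquad
\operatorname{Var}\langle\psi,Z\rangle\le\frac{H^2\|\psi\|^2}{n}. \tag{S2}
$$

**Lemma 3 (A Single Fit).** *Let $g$ belong to group $f$ and let $l\le J$. The array $\check g_t^{(l)}(X_i)-g(X_i)$ is controlled for $f$ with constant $H\lesssim l$. If $W$ is binary, so is $\bar g_t^{(l)}(X_i)-g(X_i)$.*

*Proof.* Let $\Pi_ty$ be the layer-$t$ fit to a response vector $y\in\mathbb R^{\mathcal I}$, and put $(My)_{it}=(\Pi_ty)(X_i)$. Weighted least squares is an orthogonal projection on the training set. Lemma 2 therefore gives
$$
\sum_{i=1}^nw_{it}(My)_{it}^2\le\kappa_l^{-1}\sum_{i\in\mathcal I}w_{it}y_i^2. \tag{S3}
$$
Lemma 2 also shows that $\Pi_t$ reproduces every $v\in\mathcal V_t$ at all points with $w_{it}>0$.

Summing (S3) over $t$ and using (5), we obtain
$$
\|My\|^2\le\frac{2|y|^2}{n\kappa_l}\lesssim\frac{l^2|y|^2}n. \tag{S4}
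$$
If $u_{it}>0$, then (4), (5) and (S3) give
$$
(My)_{it}^2\le(2T+2)\,\eta\,\kappa_l^{-1}|y|^2\lesssim l^2\ell^{-4}|y|^2. \tag{S5}
$$

*The unclipped fit.* Write its error as $b+\xi$, where $b=Mg-g$ is fixed and $\xi=M(W-g)$ has mean zero. For every $v\in\mathcal V_t$, we have $b=\Pi_t(g-v)-(g-v)$ on layer $t$. Hence (S3) gives $\|b\|_{[t]}\lesssim l\,d_{f,t}$.

The residuals are independent and have bounded variances. Thus (S5) gives $E\xi_{it}^2\lesssim l^2\ell^{-4}$, and (S4) gives $\operatorname{Var}\langle\psi,\xi\rangle\lesssim l^2\|\psi\|^2/n$. These three bounds prove (S2).

*The clipped fit.* Let $\chi$ be the clipping map and $Z=\chi(g+b+\xi)-g$. The map $\chi$ is 1-Lipschitz and fixes every point within $\delta/2$ of $g\in[\delta,1]$. Entrywise, therefore,
$$
|Z|\le|b|+|\xi|,\qquad |EZ|\le|b|+E(|\xi|-\delta/2)_+ .
$$
Since $l\le J\lesssim\ell$, (S5) and Hoeffding's inequality give $P(|\xi_{it}|>x)\le2\exp(-c\ell^2x^2)$ for some $c=c(\delta)>0$. Hence $E(|\xi_{it}|-\delta/2)_+\lesssim1/n$, which proves the first two parts of (S2).

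For the third part, write $\chi(x)=\delta/2+(x-\delta/2)_+-(x-2+\delta/2)_+$ and $\psi=\psi_+-\psi_-$. Up to a constant, $y\mapsto\langle\psi,\chi(My)\rangle$ is then a signed sum of four convex functions. By (S4), each has Lipschitz constant $\lesssim l\|\psi\|/\sqrt n$. Applying the convex Poincaré inequality to each completes the proof. ∎

**Lemma 4 (The Nine Estimates).** *The error arrays of the nine estimates in (3) are independent. Each is controlled for its group with constant $H\lesssim1$. The seven arrays outside group $\mu$ have entries bounded by a constant depending only on $\delta$.*

*Proof.* Different tasks use disjoint training sets, which gives independence. Lemma 3 with $l=1$ covers $c_a$ and $\mu_a$.

Consider a reciprocal task and let $\theta=1-\delta/2$. Since $|1-\bar g^{(l)}|\le\theta$, the estimate (6) is bounded by $2/\delta$. With $Z^{(l)}=\bar g^{(l)}-g$, telescoping each product in (6) gives
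$$
\widehat{g^{-1}}-g^{-1}=-\sum_{l=1}^JZ^{(l)}U^{(l)}-\frac{(1-g)^{J+1}}g,
$$
where
$$
U^{(l)}=\prod_{l'<l}\bigl(1-\bar g^{(l')}\bigr)\sum_{j=l}^J(1-g)^{j-l}.
$$
The array $U^{(l)}$ is independent of $Z^{(l)}$ and is bounded by $\theta^{l-1}/\delta$. The truncation term is at most $1/(n\delta)$. The first two parts of (S2) now follow from Lemma 3, the triangle inequality and $\sum_ll\theta^{l-1}<\infty$.

With the other replicates held fixed, (6) is affine in $\bar g^{(l)}$, with a coefficient bounded by $2\theta^{l-1}/\delta$. The Efron–Stein inequality and Lemma 3 give
$$
\operatorname{Var}\langle\psi,\widehat{g^{-1}}\rangle\lesssim\sum_ll^2\theta^{2l-2}\,\frac{\|\psi\|^2}n\lesssim\frac{\|\psi\|^2}n .\qquad∎
$$

## S.4 Proofs of Asymptotic Results

Put $\omega_n=B_n+\epsilon_n/\sqrt n$. Since $\epsilon_n\ge\ell^{-2}$, we have $\ell/n\lesssim\omega_n$. Let $\sum'$ denote a sum over the evaluation half.

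**Lemma 5 (Remainder Bound).** *On $\Omega$, for $\zeta=\lambda$ and for $\zeta=\phi$,*
$$
E\Bigl[\frac1n{\sum}'(\hat\zeta_i-\zeta_i)^2\Bigm|\mathcal G\Bigr]\lesssim\epsilon_n^2,\qquad
E\Bigl[\Bigl\{\frac1n{\sum}'(\hat\zeta_i-\zeta_i)\Bigr\}^2\Bigm|\mathcal G\Bigr]\lesssim\omega_n^2 .
$$

*Proof.* Let $Z_1,\dots,Z_9$ be the error arrays. The expressions in (2) are affine in $(\mu_0,\mu_1)$, and all the other estimates are bounded. Hence
$$
|\hat\zeta_{it}-\zeta_i|\lesssim(1+|R_iY_i|)\sum_{j=1}^9|Z_{j,it}| .
$$
Square this inequality and average over $t$ using Jensen's inequality. Evaluation units are independent of the error arrays, so Assumption 1 and Lemma 4 give the first bound.

Let $\mathcal F$ be generated by $\mathcal G$ and the data in the other half. Given $\mathcal F$, the evaluation units are independent. By the first bound, $n^{-1}\sum'(\hat\zeta_i-\zeta_i)$ differs from its $\mathcal F$-conditional mean by a term with second moment $\lesssim\epsilon_n^2/n$. It remains to bound that conditional mean.

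*The form of the conditional mean.* Suppress the indices $(i,t)$ and put
$$
\nu_a=\rho\,\pi_a\bigl(\widehat{\rho^{-1}}-1\bigr)\widehat{\pi_a^{-1}}-(1-\rho).
$$
Taking expectations in (2) gives
$$
E[\hat\lambda-\lambda\mid\mathcal F]=-\sum_a\nu_a(\hat c_a-c_a),
$$
$$
\begin{aligned}
E[\hat\phi-\phi\mid\mathcal F]={}&-\hat\Delta\sum_a\nu_a(\hat c_a-c_a)\\
&+\sum_a(2a-1)(\hat\mu_a-\mu_a)\Bigl\{(1-\rho)e-(1-\rho+\nu_a)\,\hat e\,c_a\widehat{c_a^{-1}}\Bigr\}.
\end{aligned}
$$
Both $\nu_a$ and the expression in braces are affine in each estimate and vanish at the true values. The former involves only the groups $\rho$ and $\pi$. The latter does not involve $\mu$.

Expanding in the errors, the conditional mean is therefore a sum of a fixed number of terms of the form, after relabeling,
$$
Q=\langle\psi,\ Z_1Z_2\cdots Z_j\rangle,\qquad j\ge2 .
$$
Here $\psi$ is bounded, is $\mathcal G$-measurable and includes the indicator of the evaluation half. The factors are distinct error arrays, and the groups $f,f'$ of $Z_1,Z_2$ form a pair in $\mathcal E$. At most one factor belongs to group $\mu$. Every pair containing $\mu$ lies in $\mathcal E$, so we may take that factor to be $Z_1$. Then $Z_2,\dots,Z_j$ are bounded.

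*Bounding one term.* By independence, the Cauchy–Schwarz inequality on each layer, and (S2),
$$
|EQ|\lesssim\sum_t\|EZ_1\|_{[t]}\|EZ_2\|_{[t]}\lesssim\sum_td_{f,t}\,d_{f',t}+\frac\ell n\lesssim\omega_n .
$$
By the Efron–Stein inequality and (S2),
$$
\operatorname{Var}Q\lesssim\frac1n\sum_{k=1}^jE\Bigl\|\prod_{k'\ne k}Z_{k'}\Bigr\|^2\lesssim\frac{E\|Z_1\|^2+E\|Z_2\|^2}n\lesssim\frac{\epsilon_n^2}n .
$$
Hence $EQ^2\lesssim\omega_n^2$, which proves the second bound. ∎

**Proof of Theorem 1.** Apply Lemmas 2 and 5 to each half. Since $\omega_n$ is $\mathcal G$-measurable, Markov's inequality gives
$$
\mathbb P_n\hat\phi=\mathbb P_n\phi+O_p(\omega_n),\qquad \mathbb P_n\hat\lambda=\mathbb P_n\lambda+O_p(\omega_n).
$$
The variables $\phi$ and $\lambda$ have bounded second moments, and $E\lambda=D\ge\delta$. Thus $\mathbb P_n\lambda\ge\delta/2$ with probability tending to one, and so $\hat D=\mathbb P_n\lambda+O_p(\omega_n)$. Because $\hat D\ge\delta/2$ and $\tau$ is bounded,
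$$
\hat\tau-\tau=\frac D{\hat D}\,\mathbb P_n\varphi+O_p(\omega_n).
$$
Now $D/\hat D-1=O_p(\omega_n+n^{-1/2})$ and $\mathbb P_n\varphi=O_p(n^{-1/2})$. This proves the expansion in (7), with constants depending only on $\delta$.

Next put $\bar d_f^{\,2}=\sum_{t<T}d_{f,t}^2$. Choosing $v=\tilde g$ on every layer $t<T$ gives $\bar d_f^{\,2}\le\sum_{g\in f}\mathbb P_n(\tilde g-g)^2$. Markov's inequality, the Cauchy–Schwarz inequality and (S1) then yield
$$
\bar d_f=O_p(\|\tilde f-f\|_2),\qquad B_n\lesssim\sum_{\{f,f'\}\in\mathcal E}\bar d_f\,\bar d_{f'}+N^{-1}. \tag{S6}
$$
This proves the second part of (7).

Finally, suppose $\epsilon_n=o_p(1)$ and $B_n=o_p(n^{-1/2})$. Efficiency follows from (7). The first bound in Lemma 5 gives $\mathbb P_n(\hat\phi-\phi)^2+\mathbb P_n(\hat\lambda-\lambda)^2=o_p(1)$. Consistency of $\hat\sigma^2$ follows from this, the consistency of $\hat\tau$ and $\hat D$, and the law of large numbers. ∎

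**Proof of Corollary 1.** We first show that every regression $g$ contributes $o_p(1)$ to $\bar d_f^{\,2}$. If $\tilde g$ is consistent, take $v=\tilde g$ as above.

Otherwise fix $\varepsilon>0$, and choose $k$ and $v\in V_k$ with $\|g-v\|_2\le\varepsilon$. Use $v$ on the layers with $k_t\ge k$ and $0$ on the others. By (S1), the latter have total mass at most $32k/N$. The contribution of $g$ is thus at most
$$
\mathbb P_n(g-v)^2+32\delta^{-2}k/N\le\varepsilon^2+o_p(1).
$$
Since $\varepsilon$ is arbitrary, every $\bar d_f$ is $o_p(1)$, and so is $\epsilon_n$.

Under condition 1, (7) gives $B_n=o_p(n^{-1/2})$. Under condition 2, each listed set meets every pair in $\mathcal E$, so each product in (S6) is $O_p(n^{-1/2})\,o_p(1)$. In both cases Theorem 1 applies. ∎

**Proof of Theorem 2.** Fix $t<T$ and a regression $g$ in group $f$. Let $v$ be a best approximation to $g$ from $V_{k_t}$ in $L^{q_f}(P_X)$; it does not depend on the sample. For finite $q_f$, Hölder's inequality and $w_{it}\le1$ give
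$$
\frac1n\sum_iw_{it}(g-v)^2(X_i)\le m_t^{1-2/q_f}\bigl(\mathbb P_n|g-v|^{q_f}\bigr)^{2/q_f}.
$$
For $q_f=\infty$, the bound is $m_t\|g-v\|_\infty^2$. Insert the deterministic bound (S1), take expectations and apply Jensen's inequality. Comparing also with the choices $v=0$ and $v=\tilde g$, we obtain
$$
(Ed_{f,t}^2)^{1/2}\lesssim\min\bigl\{2^{-t/2},\ \ n^{-r_f},\ \ 2^{-t(1/2-1/q_f)}k_t^{-s_f}\bigr\}.
$$
Write $2^{-t}=N^{-x}$ with $x\in[0,1]$. Since $k_t\ge N^{1-x}/2$ and $N\le n$,
$$
(Ed_{f,t}^2)^{1/2}\lesssim N^{-x/2-h_f(x)}. \tag{S7}
$$
The Cauchy–Schwarz inequality gives $E[d_{f,t}d_{f',t}]\lesssim N^{-\gamma}$ for each pair in $\mathcal E$. Summing over the layers and using (S1) for the last one,
$$
EB_n\lesssim\ell N^{-\gamma}+N^{-1}.
$$
This is $O(n^{-\gamma}\log^4n)$ if $\gamma\le1/2$, and $o(n^{-1/2})$ if $\gamma>1/2$. Since $\epsilon_n$ is bounded, Theorem 1 gives both rates.

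If $r_f+s_f>0$, then $x/2+h_f(x)$ is continuous and positive on $[0,1]$. When this holds for all groups, (S7) and (S1) give $E\epsilon_n^2\to0$ uniformly. For $\gamma>1/2$, (7) then gives efficiency. ∎

## S.5 Proof of the Lower Bound

We construct two priors on $\mathcal M_n$ that separate $\tau$ but give nearly the same distribution of the data.

**Lemma 6 (Support Points).** *There is $z_0\in V_2$ with values in $[0,1]$ such that the following holds for every $K\ge1$, with $z=z_0$ or $z=1-z_0$. There are distinct points $x_0,x_1,x_1',\dots,x_K,x_K'$ with $z(x_0)\le1/8$ and $z\ge1/2$ at the other points. Every function on these points is the restriction of an element of $V_{4K+2}$.*

*Proof.* Let $z_0$ be the affine rescaling of $z_2$ with infimum $0$ and supremum $1$. Choose one point with $z_0\le1/8$ and one with $z_0\ge7/8$. The vectors $(z_1(x),\dots,z_{4K+2})(x)$ at these two points are linearly independent.

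As $x$ varies, these vectors span $\mathbb R^{4K+2}$, because the basis functions are linearly independent. We can therefore add $4K$ points so that evaluation on all $4K+2$ points is a bijection from $V_{4K+2}$ to $\mathbb R^{4K+2}$. At least $2K$ of the added points have $z_0\ge1/2$, or at least $2K$ have $z_0\le1/2$. Choose $z$ accordingly, and let $x_0$ be the appropriate one of the first two points. ∎

**Lemma 7 (Moment Matching).** *There are random variables $\Lambda\in(0,1]$ and $\sigma\in\{-1,1\}$ such that $E[\sigma\Lambda]\ge1/(4\ell^2)$ and $E[\sigma\Lambda^k]=0$ for $2\le k\le\ell$.*

*Proof.* Draw $j\in\{1,\dots,\ell\}$ with probability proportional to $j^{-2}\binom{2\ell}{\ell+j}$, and set $\Lambda=j^2/\ell^2$ and $\sigma=(-1)^{j-1}$. The normalizing sum is at most $2\binom{2\ell}{\ell}$.

A finite difference of order $2\ell$ annihilates polynomials of lower degree. With $0^0=1$, it follows that
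$$
\sum_{j=-\ell}^{\ell}(-1)^j\binom{2\ell}{\ell+j}j^{2k-2}=0\qquad(1\le k\le\ell).
$$
By symmetry, $\sum_{j\ge1}(-1)^{j-1}\binom{2\ell}{\ell+j}j^{2k-2}$ equals $\frac12\binom{2\ell}\ell$ for $k=1$ and $0$ for $2\le k\le\ell$. Both claims follow. ∎

**Proof of Theorem 3.** Suppose first that $\gamma<1/2$. Let the pair $\{f,f'\}$ and the value $x_*$ attain the minimum in (8). Order the pair so that $f\in\{\rho,\pi,p\}$ and $f'\in\{p,\mu\}$. Put
$$
m=\frac{n^{-x_*}}8,\qquad K=\lceil n^{1-x_*}\rceil,\qquad
\varepsilon=c_*n^{-h_f(x_*)},\qquad \varepsilon'=c_*n^{-h_{f'}(x_*)},
$$
where $c_*=10^{-\max(s_f,s_{f'})}/16$. Take $z$ and the support points from Lemma 6.

*Step 1: the perturbations.* The baseline conditional law $Q_x$ of $(R,RA,RC,RY)$ gives mass $1/2$ to the target population and $1/4$ to each trial arm. It has $p_1=3/4$ and $p_0=1/4$. The outcome is Bernoulli, with mean $1/2+z(x)/4$ when $A=C=1$ and mean $1/2$ otherwise. We take the baseline regressions as the initial estimates.

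For $|\alpha|,|\beta|\le1/16$, define a finite measure $Q_x^{\alpha,\beta}$ by making the two relevant changes from this table.

| Case | Change to $Q_x$ |
|---|---|
| $f=\rho$ | the target mass becomes $(1+\alpha)/2$ |
| $f=\pi$ | the target mass becomes $(1+\alpha)/2$ and the treated-arm mass $(1+2\alpha)/4$ |
| $f=p$ | $p_1$ becomes $3/4+\alpha/2$ |
| $f'=p$ | $p_0$ becomes $1/4-\beta$ |
| $f'=\mu$ | $\mu_0$ becomes $1/2-\beta$ |

The parameter $\beta$ acts only on the control arm, which $\alpha$ leaves unchanged. Hence $Q_x^{\alpha,\beta}$ is affine in $(\alpha,\beta)$. Its total mass $|Q_x^{\alpha,\beta}|$ is at most $2$ and does not depend on $\beta$.

After normalization, $\alpha$ changes only the regressions in group $f$, and by at most $|\alpha|$. In the first row, $\rho=1/(2+\alpha)$. In the second, $\rho=1/2$ and $\pi_1=(1+2\alpha)/(2+2\alpha)$. Likewise, $\beta$ changes only group $f'$, and by at most $|\beta|$.

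*Step 2: the priors.* For $j\le K$, draw independent copies $(\Lambda_j,\sigma_j)$ from Lemma 7 and independent uniform signs $\xi_j$. Under the two priors, labeled $\pm$, put
$$
\alpha_j=\varepsilon\xi_j,\qquad \beta_j=\pm\varepsilon'\sigma_j\xi_j .
$$
With probability $1-m$, an observation has $X=x_0$ and the baseline conditional law. With probability $m/K$, it falls in the cell $\{x_j,x_j'\}$ and has conditional law
$$
\frac{\Lambda_j}2\,[x_j]\otimes Q_{x_j}^{\alpha_j,\beta_j}
+\Bigl(1-\frac{\Lambda_j}2\bigl|Q_{x_j}^{\alpha_j,\beta_j}\bigr|\Bigr)[x_j']\otimes Q_{x_j'}, \tag{S8}
$$
where $[x]$ is the point mass at $x$.

*Step 3: membership in the model.* Under every such law, $\rho,\pi_a\in[7/16,9/16]$, $c_a\ge11/16$ and $e\ge7/16$. Hence $D>1/8$ and Assumption 1 holds.

A perturbed regression in group $f$ differs from its constant baseline by at most $\varepsilon$, on a set of probability at most $m$. By the definition of $h_f$,
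$$
m^{1/2}\varepsilon\le c_*n^{-r_f},\qquad m^{1/q_f}\varepsilon\le c_*n^{-s_f(1-x_*)}.
$$
The first inequality gives the condition on the initial estimate. The second gives the approximation condition for $k\le4K+2$, since $4K+2\le10n^{1-x_*}$. For larger $k$, the approximation error is zero by Lemma 6. The same argument applies to $f'$. Each unperturbed regression lies in $V_2$ and is within $1/4$ of a constant. Thus Assumption 2 holds.

These laws are also compatible with the causal assumptions behind (1). Given $X$, and independently of $(R,A)$, draw $(C(1),C(0))$ from $(1,1),(1,0),(0,0)$ with probabilities $p_0,e,1-p_1$. Then draw $Y(a)$ from the trial outcome law given $X$, $A=a$ and $C=C(a)$.

*Step 4: the mixtures are close.* The cell memberships of the observations have the same distribution under all the laws above. Given these memberships, different cells are independent under either mixture.

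The law (S8) is affine in $(\Lambda_j,\Lambda_j\alpha_j,\Lambda_j\beta_j)$. If cell $j$ holds at most $\ell$ observations, the probability of any configuration of them is therefore a linear combination of monomials
$$
\Lambda_j^k\,\alpha_j^{i}\,\beta_j^{i'},\qquad i+i'\le k\le\ell .
$$
The prior mean of such a monomial is
$$
\varepsilon^i(\pm\varepsilon')^{i'}\,E[\xi^{i+i'}]\,E[\sigma^{i'}\Lambda^k].
$$
It can depend on the choice of prior only if $i$ and $i'$ are both odd. In that case $k\ge2$, and the mean is zero by Lemma 7.

The two mixtures therefore agree unless some cell holds more than $\ell$ observations. Since $nm/K\le1/8$ and $K\le n$, their total variation distance is at most
$$
K(nm/K)^{\ell+1}\le n\,8^{-\ell}\to0 .
$$

*Step 5: the estimands are separated.* Each of $\Gamma$ and $D$ is a constant plus $K$ independent terms of size $O(m/K)$. Their prior standard deviations are thus $O(m/\sqrt K)=O(n^{-1/2})$. Writing $\Gamma_\pm$ and $D_\pm$ for the prior means, we have $\tau=\Gamma_\pm/D_\pm+O_p(n^{-1/2})$ under the respective priors.

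Let $\Gamma_0$ and $D_0$ be the prior means when $\varepsilon=\varepsilon'=0$. Then $D_0=1/4$ and $\Gamma_0\le(1/8+m)/16\le1/64$. Under $Q_x^{\alpha,\beta}$:

- if $f'=\mu$, the target mass times $e$ is $(1+\alpha)/4$, and $\Delta=z/4+\beta$;
- if $f'=p$, the target mass times $e$ is $(1+\alpha)(1+2\beta)/4$, and $\Delta=z/4$.

Terms containing exactly one of $\alpha_j$ and $\beta_j$ have prior mean zero. With $b=m\varepsilon\varepsilon'E[\sigma\Lambda]/8$, it follows that
$$
\Gamma_\pm=\Gamma_0\pm b\,\Gamma_1,\qquad D_\pm=D_0\pm b\,D_1 .
$$
If $f'=\mu$, then $(\Gamma_1,D_1)=(1,0)$. If $f'=p$, then $(\Gamma_1,D_1)=(\bar z/2,\,2)$, where $\bar z=K^{-1}\sum_jz(x_j)\ge1/2$. In both cases $\Gamma_1D_0-\Gamma_0D_1\ge1/32$. Therefore
$$
\frac{\Gamma_+}{D_+}-\frac{\Gamma_-}{D_-}
=\frac{2b(\Gamma_1D_0-\Gamma_0D_1)}{D_+D_-}\ge\frac b{16}\gtrsim\frac{n^{-\gamma}}{\ell^2}.
$$
Since $\gamma<1/2$, this separation is of larger order than $n^{-1/2}$.

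Given any estimator $\tau^*$, test between the priors by choosing the nearer of the two values $\Gamma_\pm/D_\pm$. By Step 4, the two error probabilities of this test sum to at least $1-o(1)$. Under one of the priors, $|\tau^*-\tau|$ therefore exceeds a quarter of the separation with probability at least $1/2-o(1)$. This proves the theorem for $\gamma<1/2$.

*The case $\gamma\ge1/2$.* Apply Lemma 6 with $K=1$, and use the baseline conditional law and initial estimates. Let $X\in\{x_0,x_1\}$, with $P(X=x_1)$ equal to $1/2$ or to $1/2+n^{-1/2}/10$. Both laws lie in $\mathcal M_n$. Since $\tau=E[z(X)]/4$, their values of $\tau$ differ by at least $3n^{-1/2}/320$.

The Kullback–Leibler divergence between the $n$-fold products is at most $1/25$. Pinsker's inequality and the same testing argument finish the proof. ∎

**Proof of Corollary 2.** With $r_f=0$ and a common $q$, the function $h_f$ is nondecreasing in $s_f$. The minimum over $\mathcal E$ is thus attained at a pair with exponents $s$ and $s'$. For $q=\infty$, the objective in (8) is $x+(s+s')(1-x)$, whose minimum is $\min(s+s',1)$.

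For finite $q$, the objective is piecewise linear, with breakpoints $qs/(1+qs)\le qs'/(1+qs')$, and it increases after the second. Its values at $0$ and at the two breakpoints are the three stated terms. These exceed $1/2$ exactly when, respectively,
$$
s'+s>1/2,\qquad s'+(q/2-1)s>1/2,\qquad qs'>1 .
$$
The second inequality implies the third, because $s\le s'$. The same statements hold with weak inequalities. Hence $\gamma-1/2$ has the same sign as $s'+\min(1,q/2-1)s-1/2$, and Theorems 2 and 3 apply. ∎
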